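# A Short Proof of Consistency for Reduced-rank Linear Discriminant Analysis in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeng, Zhang and Mai (2023) showed that a doubly penalized convex program recovers the discriminant rank, the discriminant subspace and the Bayes error in high-dimensional linear discriminant analysis. We give a short, elementary proof of their theorem, with the same tuning ranges and the same form of probability bound. One lower bound on the objective controls the estimator, one pointwise inequality controls the classification error, and one sample second-moment matrix carries all the randomness. The only result we quote is Weyl's inequality for singular values. The argument also improves the exponent in the classification bound from 1/3 to 1/2, and it needs no lower bound on the pairwise distances between classes.

**Key words and phrases:** Dimension reduction, excess risk, linear discriminant analysis, nuclear norm penalty, rank selection.

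## 1 Introduction

In multi-class linear discriminant analysis (LDA), the discriminant directions may span a low-dimensional subspace and involve only a few predictors. Mai, Yang and Zou (2019) exploited sparsity by adding a group lasso penalty to a quadratic objective. Zeng, Zhang and Mai (2023) added a nuclear norm penalty to exploit low rank as well. Their Theorem 1 gives non-asymptotic guarantees for rank selection, subspace estimation and classification by the resulting method, LSLDA.

The only earlier proof of that theorem known to us is in Sections S5 and S6 of their Supplementary Materials. We simplify each of its four parts.

1. The original proof localizes the estimator by a contradiction on the boundary of a ball, and then compares the sample and population objectives. We use a single lower bound on the sample objective, which yields existence, the norm bound and the error bound together.
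2. The Hoffman–Wielandt inequality, a symmetric dilation and the sin θ theorem are replaced by Weyl's inequality and a projection identity.
3. The original proof bounds the probability that two classifiers disagree, by balancing a Gaussian anti-concentration bound against Chebyshev's inequality. We bound the cost of a disagreement pointwise, so neither tool is needed.
4. The separate tail bounds for proportions, means, covariances and their products, some imported from Mai, Yang and Zou (2019), are replaced by one union bound and three identities.

These steps build on familiar ideas. The first is a form of the lasso basic inequality (Bühlmann and van de Geer 2011, Chapter 6). Its closest precedent is Gaynanova (2020), who bounds the norm of the penalized optimal scoring estimator and then passes from the sample to the population covariance, following Chatterjee (2013). In our version the penalty absorbs the cost of this passage, which preserves the constant in the LSLDA rank threshold. The projection identity is the exact-rank case of the argument of Wedin (1972). The third step is the classical plug-in comparison (Devroye, Györfi and Lugosi 1996, Theorem 2.2), applied to log-posteriors. Bing, Li and Wegkamp (2024) also reduce the multi-class LDA excess risk to errors in the discriminant functions. The fourth step uses the usual proof of Bernstein's inequality (Vershynin 2018, Section 2.8).

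Section 2 states the results, Sections 3–5 prove them, and Section 6 contains a brief discussion.

## 2 Theoretical properties

### 2.1 Model and estimator

For a matrix $A$, we write $A_k$ for its $k$th column, $\|A\|_{\max}$ for its largest absolute entry, and $\|A\|_{2,1}$ for the sum of the Euclidean norms of its rows. The Frobenius and nuclear norms are $\|A\|_F$ and $\|A\|_\star$. The $i$th largest singular value is $\sigma_i(A)$, taken to be zero when $i$ exceeds the rank.

Let $(X_i,Y_i)$, $i=1,\ldots,n$, and $(X^\star,Y^\star)$ be independent copies of $(X,Y)\in\mathbb R^p\times\{1,\ldots,K\}$, where
$$
\Pr(Y=k)=\pi_k,\qquad X\mid(Y=k)\sim N(\mu_k,\Sigma).
$$
Put $\mu=\sum_k\pi_k\mu_k$. Let $U\in\mathbb R^{p\times K}$ have columns $U_k=\pi_k^{1/2}(\mu_k-\mu)$, and let $B=\Sigma^{-1}U$. The discriminant rank is $d=\operatorname{rank}(B)\ge1$, and $\beta\in\mathbb R^{p\times d}$ is an orthonormal basis of the column space of $B$. Let $\sigma_{\min}=\sigma_d(B)$, let $\varphi_{\min}$ be the smallest eigenvalue of $\Sigma$, and set
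$$
\tau=\max\{\|B\|_{2,1}+\|B\|_\star,\ 2K^{1/2}\}.
$$

Denote the sample class proportions, class means and overall mean by $\widehat\pi_k$, $\bar X_k$ and $\bar X$. Define
$$
\widehat U_k=\widehat\pi_k^{1/2}(\bar X_k-\bar X),\qquad
\widehat\Sigma=\frac1n\sum_{i=1}^n(X_i-\bar X_{Y_i})(X_i-\bar X_{Y_i})^\top .
$$
The LSLDA estimator $\widehat B$ is a minimizer over $G\in\mathbb R^{p\times K}$ of
$$
F(G)=\tfrac12\operatorname{tr}(G^\top\widehat\Sigma G)-\operatorname{tr}(G^\top\widehat U)+\lambda_1\|G\|_{2,1}+\lambda_2\|G\|_\star .
$$
Given a threshold $\delta>0$, the estimated rank is $\widehat d=\#\{i:\sigma_i(\widehat B)\ge\delta\}$, and $\widehat\beta$ collects the leading $\widehat d$ left singular vectors of $\widehat B$. The subspace error is
$$
D^2(\beta,\widehat\beta)=(2d)^{-1}\|\beta\beta^\top-\widehat\beta\widehat\beta^\top\|_F^2 .
$$

With $\theta_k=\pi_k^{-1/2}B_k$ and $\widehat\theta_k=\widehat\pi_k^{-1/2}\widehat B_k$, define the scores
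$$
\begin{aligned}
l_k(x)&=\{x-(\mu_k+\mu)/2\}^\top\theta_k+\log\pi_k,\\
\widehat l_k(x)&=\{x-(\bar X_k+\bar X)/2\}^\top\widehat\theta_k+\log\widehat\pi_k .
\end{aligned}\tag{2.1}
$$
The Bayes rule is $\phi=\operatorname{argmax}_k l_k$ and the estimated rule is $\widehat\phi=\operatorname{argmax}_k\widehat l_k$, with ties going to the smallest index. Their errors are $R=\Pr\{\phi(X^\star)\ne Y^\star\}$ and $R_n=\Pr\{\widehat\phi(X^\star)\ne Y^\star\mid\text{training data}\}$.

### 2.2 Main results

We impose three assumptions, in which $M$, $T$ and $Q$ are positive constants.

(A1) (Bounded eigenvalues) Every eigenvalue of $\Sigma$ lies in $[1/M,M]$.

(A2) (Non-vanishing priors) $\pi_k\ge1/(TK)$ for every $k$.

(A3) (Bounded class distances) $(\mu_k-\mu_j)^\top\Sigma^{-1}(\mu_k-\mu_j)\le Q$ for all $j,k$.

Zeng, Zhang and Mai (2023) also require an upper bound in (A2) and a lower bound in (A3). Like them, we regard $K$ and $\sigma_{\min}$ as fixed. The symbols $C$ and $C'$ stand for positive constants that depend only on $K,M,T,Q$ and $\sigma_{\min}$, and may change between occurrences.

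**Theorem 1.** *Assume (A1)–(A3). Let $0<\varepsilon\le\varphi_{\min}\sigma_{\min}^2/(198\tau^2)$, put $r=\tau(22\varepsilon/\varphi_{\min})^{1/2}$, and choose*
$$
5\varepsilon\tau<\lambda_1\le6\varepsilon\tau,\qquad 0<\lambda_2\le\lambda_1,\qquad r<\delta\le2r. \tag{2.2}
$$
*Then, with probability at least $1-Cp^2\exp(-C'n\varepsilon^2)$, the function $F$ has a minimizer, and every minimizer satisfies*

*(i) $\widehat d=d$;*

*(ii) $D^2(\beta,\widehat\beta)\le C\varepsilon\tau^2$;*

*(iii) $0\le R_n-R\le C(\varepsilon\tau^2)^{1/2}$.*

Since $\varepsilon\tau^2\le C$, part (iii) implies the original bound $|R_n-R|\le C(\varepsilon\tau^2)^{1/3}$. Hence Theorem 1 contains the theorem of Zeng, Zhang and Mai (2023), as established by Lemmas 14 and 15 and (S6.27) of their Supplementary Materials. Their asymptotic result follows as well.

**Corollary 1.** *Assume (A1)–(A3), and let $n,p\to\infty$ with $\log p=o(n\tau^{-4})$. Choose the tuning parameters by (2.2) with $\varepsilon=C_1(\log p/n)^{1/2}$, for a sufficiently large constant $C_1$. Then $\Pr(\widehat d=d)\to1$, and both $D(\beta,\widehat\beta)$ and $R_n-R$ tend to zero in probability.*

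## 3 Auxiliary lemmas

We use Weyl's inequality in the following form (Horn and Johnson 2013, Section 7.3). For matrices $A$ and $A'$ of the same size and every $i$,
$$
|\sigma_i(A)-\sigma_i(A')|\le\|A-A'\|_F. \tag{3.1}
$$
We also need two elementary lemmas.

**Lemma 1.** *Suppose that $\eta_k(x)=\Pr(Y=k\mid X=x)$ equals $e^{l_k(x)}/\sum_je^{l_j(x)}$. For any fixed measurable functions $\widehat l_1,\ldots,\widehat l_K$, the rules $\phi=\operatorname{argmax}_kl_k$ and $\widehat\phi=\operatorname{argmax}_k\widehat l_k$ satisfy*
$$
0\le\Pr\{\widehat\phi(X)\ne Y\}-\Pr\{\phi(X)\ne Y\}\le\sum_{k=1}^K\mathrm E|\widehat l_k(X)-l_k(X)| .
$$

*Proof of Lemma 1.* The difference of the two errors is $\mathrm E\{\eta_{\phi(X)}(X)-\eta_{\widehat\phi(X)}(X)\}$. The integrand vanishes where the rules agree. Where $\phi=j\ne k=\widehat\phi$, we have $l_j\ge l_k$ and $\widehat l_k\ge\widehat l_j$, so
$$
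0\le\eta_j-\eta_k=\eta_j\{1-e^{-(l_j-l_k)}\}\le l_j-l_k\le|l_j-\widehat l_j|+|\widehat l_k-l_k| .
$$
Taking expectations gives the result. □

**Lemma 2.** *Let $\bar V$ be the mean of $n$ independent copies of a random variable $V$ with $\mathrm Ee^{|V|}\le2$. Then $\Pr(|\bar V-\mathrm EV|>t)\le2\exp(-nt^2/8)$ for $0<t\le4$.*

*Proof of Lemma 2.* For $|s|\le1$, the exponential series gives $e^{sV}\le1+sV+s^2e^{|V|}$. Hence $\mathrm Ee^{sV}\le\exp(s\mathrm EV+2s^2)$. Markov's inequality for $e^{sn(\bar V-\mathrm EV)}$, with $s=\pm t/4$, bounds each tail by $\exp(-nt^2/8)$. □

## 4 Proof of Theorem 1

Translating all predictors by a common vector changes none of the assumptions or conclusions. We therefore assume that $\mu=0$. Then $\mu_k=\sum_j\pi_j(\mu_k-\mu_j)$, and (A1) and (A3) give
$$
\|\mu_k\|_2\le(MQ)^{1/2},\qquad k=1,\ldots,K. \tag{4.1}
$$
The upper bound on $\varepsilon$ in the theorem is equivalent to $3r\le\sigma_{\min}$. It also implies $\varepsilon\le M$, because $\sigma_{\min}\le\tau$.

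Let $H(\varepsilon)$ be the event that, for every $k$, we have $\widehat\pi_k\ge\pi_k/2$ and
$$
\max\big\{\|\widehat\Sigma-\Sigma\|_{\max},\ \|\widehat U-U\|_{\max},\ \|\bar X_k-\mu_k\|_\infty,\ \|\bar X\|_\infty,\ |\widehat\pi_k-\pi_k|\big\}\le\varepsilon. \tag{4.2}
$$
The hypotheses of Theorem 1 are in force throughout this section. Parts I–III derive its conclusions deterministically on $H(\varepsilon)$, and Part IV bounds the probability of this event.

### Part I: The error bound for $\widehat B$

**Lemma 3.** *On $H(\varepsilon)$, the function $F$ has a minimizer, and every minimizer satisfies $\|\widehat B\|_{2,1}\le5\tau$ and $\|\widehat B-B\|_F\le r$.*

*Proof of Lemma 3.* For matrices $G$ and $G'$ with rows $g_i^\top$ and $g_j'^\top$, the Cauchy–Schwarz inequality gives
$$
|\operatorname{tr}(G^\top AG')|=\Big|\sum_{i,j}a_{ij}\,g_i^\top g_j'\Big|\le\|A\|_{\max}\|G\|_{2,1}\|G'\|_{2,1}. \tag{4.3}
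$$
Take any $\Delta\in\mathbb R^{p\times K}$ and put $t=\|\Delta\|_{2,1}$. We have $\widehat\Sigma B-\widehat U=(\widehat\Sigma-\Sigma)B-(\widehat U-U)$, and each row of $\widehat U-U$ has norm at most $K^{1/2}\varepsilon\le\varepsilon\tau/2$. With (4.3), this shows that
$$
|\operatorname{tr}\{\Delta^\top(\widehat\Sigma B-\widehat U)\}|\le\tfrac32\varepsilon\tau t .
$$
By (2.2), the penalty at $B$ is at most $6\varepsilon\tau^2$, and the penalty at $B+\Delta$ is at least $5\varepsilon\tau\|B+\Delta\|_{2,1}\ge5\varepsilon\tau(t-\tau)$. Expanding the quadratic part of $F$ about $B$, we obtain
$$
2\{F(B+\Delta)-F(B)\}\ \ge\ \operatorname{tr}(\Delta^\top\widehat\Sigma\Delta)+7\varepsilon\tau t-22\varepsilon\tau^2. \tag{4.4}
$$

All three claims follow from (4.4). The trace is nonnegative, so the continuous function $F$ is coercive and has a minimizer. For any minimizer, take $\Delta=\widehat B-B$. The left side of (4.4) is then nonpositive, so $t\le22\tau/7$ and $\|\widehat B\|_{2,1}\le t+\tau\le5\tau$. In particular $\varepsilon t^2\le7\varepsilon\tau t$, and (4.3) and (4.4) give
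$$
\varphi_{\min}\|\Delta\|_F^2\le\operatorname{tr}(\Delta^\top\Sigma\Delta)\le\operatorname{tr}(\Delta^\top\widehat\Sigma\Delta)+\varepsilon t^2\le22\varepsilon\tau^2 .
$$
This is the bound $\|\Delta\|_F\le r$. □

### Part II: Rank selection and subspace estimation

**Lemma 4.** *On $H(\varepsilon)$, we have $\widehat d=d$ and $D^2(\beta,\widehat\beta)\le C\varepsilon\tau^2$.*

*Proof of Lemma 4.* Lemma 3, (3.1) and $3r\le\sigma_{\min}$ give
$$
\sigma_{d+1}(\widehat B)\le r<\delta\le2r\le\sigma_{\min}-r\le\sigma_d(\widehat B).
$$
Thus $\widehat d=d$ and $\sigma_d(\widehat B)\ge2\sigma_{\min}/3$.

Write $\widehat\beta=\widehat BV\Lambda^{-1}$, where $V$ holds the leading $d$ right singular vectors of $\widehat B$ and the diagonal matrix $\Lambda$ holds the corresponding singular values. The projection $P=I_p-\beta\beta^\top$ annihilates $B$, so $P\widehat\beta=P(\widehat B-B)V\Lambda^{-1}$. Consequently,
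$$
dD^2(\beta,\widehat\beta)=d-\|\beta^\top\widehat\beta\|_F^2=\|P\widehat\beta\|_F^2\le\frac{r^2}{\sigma_d(\widehat B)^2}\le\frac{9r^2}{4\sigma_{\min}^2}\le C\varepsilon\tau^2 . \qquad\square
$$

### Part III: The excess classification error

**Lemma 5.** *On $H(\varepsilon)$, we have $0\le R_n-R\le C\varepsilon^{1/2}\tau$.*

*Proof of Lemma 5.* Condition on the training data. The quantity $e^{l_k(x)}$ is $\pi_k$ times the ratio of the $N(\mu_k,\Sigma)$ and $N(0,\Sigma)$ densities at $x$. Lemma 1 therefore applies, and it suffices to bound the mean absolute value at $x=X^\star$ of
$$
\widehat l_k(x)-l_k(x)=(x-\mu_k/2)^\top(\widehat\theta_k-\theta_k)-\tfrac12(\bar X_k-\mu_k+\bar X)^\top\widehat\theta_k+\log(\widehat\pi_k/\pi_k). \tag{4.5}
$$
Both $\pi_k$ and $\widehat\pi_k$ lie in $[1/(2TK),1]$, where $z^{-1/2}$ and $\log z$ are bounded and Lipschitz. By Lemma 3, $\|\widehat\theta_k\|_1\le\widehat\pi_k^{-1/2}\|\widehat B\|_{2,1}\le C\tau$, and
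$$
\|\widehat\theta_k-\theta_k\|_2\le\widehat\pi_k^{-1/2}\|\widehat B_k-B_k\|_2+|\widehat\pi_k^{-1/2}-\pi_k^{-1/2}|\,\|B_k\|_2\le C(r+\varepsilon\tau).
$$
Since $X^\star-\mu_{Y^\star}\sim N(0,\Sigma)$, (A1) and (4.1) give $\mathrm E|(X^\star-\mu_k/2)^\top v|\le C\|v\|_2$ for every fixed $v$. The three terms of (4.5) thus contribute at most $C(r+\varepsilon\tau)$, $C\varepsilon\tau$ and $C\varepsilon$, respectively. Each of these is at most $C\varepsilon^{1/2}\tau$, because $\varepsilon\le M$ and $\tau\ge1$. □

### Part IV: The probability of $H(\varepsilon)$

**Lemma 6.** *The event $H(\varepsilon)$ has probability at least $1-Cp^2\exp(-C'n\varepsilon^2)$.*

*Proof of Lemma 6.* Let $Z=X-\mu_Y$, which is $N(0,\Sigma)$ and independent of $Y$. Form the vector
$$
W=\{I(Y=1),\ldots,I(Y=K),Z^\top\}^\top\in\mathbb R^{K+p},
$$
and define $Z_i$ and $W_i$ from $(X_i,Y_i)$ in the same way. Every coordinate $w$ of $W$ satisfies $\mathrm E\exp\{w^2/(4M)\}\le2$. Indeed, the expectation is at most $2^{1/2}$ for a Gaussian coordinate, and at most $e^{1/4}$ for an indicator because $M\ge1$.

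For any two coordinates $w$ and $w'$, convexity and $|ww'|\le(w^2+w'^2)/2$ now give $\mathrm E\exp\{|ww'|/(4M)\}\le2$. Let $0<u\le1/(2TK)$. By Lemma 2 and a union bound,
$$
\Big\|\frac1n\sum_{i=1}^nW_iW_i^\top-\mathrm E(WW^\top)\Big\|_{\max}\le u \tag{4.6}
$$
fails with probability at most $2(p+K)^2\exp\{-nu^2/(128M^2)\}$.

Suppose that (4.6) holds. Its upper-left block gives $|\widehat\pi_k-\pi_k|\le u$, so $\widehat\pi_k\ge\pi_k/2$. Put $e_k=\bar X_k-\mu_k$ and $S=n^{-1}\sum_iZ_iZ_i^\top$. The other blocks give $\|S-\Sigma\|_{\max}\le u$ and $\|\widehat\pi_ke_k\|_\infty\le u$, whence $\|e_k\|_\infty\le2TKu\le1$. The remaining errors in (4.2) are
$$
\begin{aligned}
\bar X&=\sum_k\widehat\pi_ke_k+\sum_k(\widehat\pi_k-\pi_k)\mu_k,\\
\widehat U_k-U_k&=\widehat\pi_k^{1/2}(e_k-\bar X)+(\widehat\pi_k^{1/2}-\pi_k^{1/2})\mu_k,\\
\widehat\Sigma-\Sigma&=S-\Sigma-\sum_k\widehat\pi_ke_ke_k^\top .
\end{aligned}
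$$
By (4.1) and $|\widehat\pi_k^{1/2}-\pi_k^{1/2}|\le(TK)^{1/2}u$, all five quantities in (4.2) are at most $C_0u$, where $C_0$ depends only on $K,M,T$ and $Q$.

Enlarge $C_0$ so that $C_0\ge2TKM$. Since $\varepsilon\le M$, we may then take $u=\varepsilon/C_0$, and (4.6) implies $H(\varepsilon)$. The lemma follows from $(p+K)^2\le(1+K)^2p^2$. □

Lemmas 3–6 together prove Theorem 1.

## 5 Proof of Corollary 1

The growth condition gives $\varepsilon\tau^2\to0$, so Theorem 1 eventually applies and the bounds in (ii) and (iii) tend to zero. The exceptional probability is at most $Cp^{2-C'C_1^2}$, which tends to zero when $C_1^2>2/C'$. □

## 6 Discussion

Lemma 1 explains why the classes need not be separated. Two rules may often disagree between nearly identical classes, but each such disagreement costs little. Theorem 1 therefore covers classes with equal means, as in the response category combination problems considered by Zeng, Zhang and Mai (2023). We do not claim that the exponent 1/2 is optimal. Cai and Zhang (2019) obtain faster rates for a different estimator under exact sparsity.

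The rule (2.1) is the one analyzed in the original proof, in (S6.20). In practice one may instead refit classical LDA to $\widehat\beta^\top X$. This replaces $\widehat B$ in (2.1) by $\widetilde B=\widehat\beta\Gamma^{-1}\widehat\beta^\top\widehat U$, where $\Gamma=\widehat\beta^\top\widehat\Sigma\widehat\beta$. Part (iii) also holds for this rule when $\varepsilon\tau^2$ is below a sufficiently small constant.

To see this, work on $H(\varepsilon)$. The formula $\widehat\beta=\widehat BV\Lambda^{-1}$ gives $\|\widehat\beta\|_{2,1}\le C\tau$. Hence $\|\widehat\beta^\top(\widehat U-U)\|_F\le C\varepsilon\tau$ and $\|\Gamma-\widehat\beta^\top\Sigma\widehat\beta\|_F\le C\varepsilon\tau^2$, so the eigenvalues of $\Gamma$ are at least $1/(2M)$. By (A1) and (4.1), $\|B\|_F\le C$. Lemma 4 then shows that $N=(\beta\beta^\top-\widehat\beta\widehat\beta^\top)B$ has $\|N\|_F\le Cr$. The identity
$$
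\widetilde B-B=\widehat\beta\Gamma^{-1}\big\{\widehat\beta^\top(\widehat U-U)+\widehat\beta^\top\Sigma N+(\widehat\beta^\top\Sigma\widehat\beta-\Gamma)\widehat\beta^\top B\big\}-N
$$
yields $\|\widetilde B-B\|_F\le Cr$, and therefore $\|\widetilde B\|_{2,1}\le\|\widehat\beta\|_{2,1}\|\widetilde B\|_F\le C\tau$. Up to constants, these are the only two properties of $\widehat B$ used in the proof of Lemma 5.
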